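\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\dbar}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title[The worst grid for causal spline interpolation]
{Uniform Sampling Is Asymptotically the Worst Case for $H^\infty$ Causal Spline Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the delay that causal spline interpolation of high odd degree requires when the sampling instants are arbitrary. The instants are known to the designer, and the delay is counted in samples. The error is the worst-case relative error in the energy norm that the spline minimizes, which extends the $H^\infty$ criterion of Nagahara and Yamamoto to nonuniform grids. For degree $2k-1$, we prove that the least delay guaranteeing error $\varepsilon$ on every grid is $(4/\pi^2+o(1))\,k\log(k/\varepsilon)$ as $k\to\infty$, uniformly for $\varepsilon$ below an absolute constant. Uniform grids already need this delay. No condition on mesh ratios is imposed. It follows that the best exponent in de Boor's knot-independent decay theorem is asymptotic to $\pi^2/(4k)$. The proof represents splines in a weighted Bergman space, where the number of knots becomes a hyperbolic area and the decay is controlled by a conformal length. For cubic splines we give the worst-grid error in closed form.
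\end{abstract}

\maketitle

\section{Introduction}

Spline interpolation is a standard way to reconstruct a smooth signal from samples, and it does not need the samples to be equally spaced. This is useful for signals recorded with missing samples, at several rates, or in bursts. However, each piece of an interpolating spline depends on all the data. A real-time system can wait for only a limited number $d$ of future samples, and one has to know how large $d$ must be.

Nagahara and Yamamoto \cite{NY} formulated this question for uniform sampling as an $H^\infty$ optimization. They proved that the optimal error for cubic splines is $(2-\sqrt3)^d$, and they gave numerical designs for higher degrees. Their method uses the zeros of a transfer function, which a nonuniform grid does not have. Real-time spline schemes for nonuniform samples are proposed in \cite{CLW,vdW,RLB}, but these works do not address the least delay for a given worst-case error.

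The closest earlier result for arbitrary grids is due to de Boor \cite{dB76}. For splines of degree $2k-1$, he proved that the influence of a sample on the $k$th derivative decays exponentially in $L^2$ with the number of intervening knots, at a rate that depends only on $k$. Pointwise versions, based on Shadrin's theorem \cite{Sha}, are in \cite{PS}. The explicit exponents that we know of come from estimates for inverses of band matrices \cite{Dem,DMS}. They involve the condition number of the B-spline basis, which grows like $2^k$ up to polynomial factors \cite{SS,Zho}, and so they are exponentially small in $k$. On a uniform grid the exponent is about $\pi^2/(4k)$. This leaves open how much harder a nonuniform grid can be.

We show that, to leading order in the degree, it is no harder. For large $k$, every grid admits a causal filter whose relative energy error is at most
\[
 Ck\exp\Big\{-\frac{\pi^2d}{4k}\Big(1-\frac{C}{\log k}\Big)\Big\},
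\]
where $C$ is an absolute constant. The filter is designed for the given grid. The resulting delay, $(4/\pi^2+o(1))\,k\log(k/\varepsilon)$ for small $\varepsilon$, is also necessary on uniform grids. The theorem is asymptotic, and our absolute constants are too large to give design values at low degree.

The main work is the upper bound. We identify the spline space with a space of rational functions normed by the weight $|\Im z|^{2k-1}$. An obstacle problem assigns to any group of knots a plane region whose hyperbolic area counts these knots. We show that its upper half lies above a graph. The length--area method \cite{Ahl} then turns area into conformal length, and H\"ormander's estimate turns conformal length into decay. Total positivity extends the decay to long distances.

The use of an obstacle solution as the weight in H\"ormander's estimate comes from the theory of weighted polynomials \cite{Ber,AHM}. Conformal maps also govern the reproducing kernels in that theory; see \cite{AC}. Here the weight varies with an arbitrary grid, so we need estimates that are uniform in the shape of the region. We obtain them by averaging over slit domains.

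Section \ref{sec:spline} recalls spline interpolation. Section \ref{sec:causal} formulates the causal problem and states the main theorem. Section \ref{sec:corr} proves the key estimate, and Section \ref{sec:perf} derives the theorem and its consequences. Section \ref{sec:example} treats cubic splines, and Section \ref{sec:concl} concludes.

\subsection*{Notation}
\begin{description}
\item[$k$, $m$] an integer $k\ge2$, and the degree $m=2k-1$.
\item[$C$, $c$] positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute, except in the proof of Lemma \ref{lem:obstacle}.
\item[$\|\cdot\|$, $\langle\cdot,\cdot\rangle$] the norm and inner product of $L^2(\R)$. Functions given on an interval are extended by zero after any differentiation. For an operator, $\|\cdot\|$ is the induced norm.
\item[$z=x+\ii y$] a complex variable, with area measure $dA$ and $\dbar=(\partial_x+\ii\partial_y)/2$.
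\item[$\one_S$] the indicator function of $S$.
\end{description}

\section{Spline interpolation on nonuniform grids}\label{sec:spline}

A \emph{grid} is a finite sequence $t=(t_0<\dots<t_n)$ with $n\ge k$.

\begin{prob}
Given samples $a_0,\dots,a_n$, find $s\in H^k[t_0,t_n]$ with $s(t_j)=a_j$ for all $j$ that minimizes $\|s^{(k)}\|$.
\end{prob}

We use the following standard facts \cite{dB}. For $0\le j\le n-k$, let $B_j$ be the B-spline of degree $k-1$ with knots $t_j,\dots,t_{j+k}$ and integral one. It represents a divided difference:
\begin{equation}\label{eq:peano}
 \langle g^{(k)},B_j\rangle=k!\,[t_j,\dots,t_{j+k}]g .
\end{equation}
Let $U_{p,q}$ be the span of $B_p,\dots,B_q$, and let $P_{p,q}$ be the orthogonal projector onto it. Write $U=U_{0,n-k}$ and $P=P_{0,n-k}$. A function whose $k$th derivative lies in $U$ is a \emph{natural spline} of degree $2k-1$. The solution of Problem 1 is the unique natural spline through the samples.

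The elements of $U$ are exactly the functions
\begin{equation}\label{eq:jumps}
 u(x)=\sum_{i=0}^n c_i\frac{(x-t_i)_+^{k-1}}{(k-1)!},
 \qquad \sum_{i=0}^n c_it_i^l=0\quad(0\le l<k).
\end{equation}
Each $c_i$ is a nonzero linear functional on $U$. Let $K$ be the Gram matrix of these functionals, and define their \emph{correlation}
\[
 r(i,j)=\frac{|K_{ij}|}{\sqrt{K_{ii}K_{jj}}}\le1 .
\]
It is unchanged by affine changes of the time variable.

\begin{lem}\label{lem:tp}
If $i<j<l$, then $r(i,l)\le r(i,j)\,r(j,l)$.
\end{lem}

\begin{proof}
The Gram matrix $G$ of the B-splines is nonsingular and totally nonnegative, that is, all its minors are nonnegative \cite{Kar}. We have $K=RG^{-1}R^\top$, where $R$ maps B-spline coefficients to $(c_i)$. By the differentiation formula for B-splines, $R$ is a product of $k$ bidiagonal matrices with positive diagonal and negative subdiagonal.

Multiply every $(p,q)$ entry by $(-1)^{p+q}$. This operation respects products, and it makes both $R$ and $G^{-1}$ totally nonnegative. Hence $(|K_{pq}|)$ is totally nonnegative. Its minor with rows $i,j$ and columns $j,l$ gives the claim.
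\end{proof}

\section{Causal spline interpolation by $H^\infty$ optimization}\label{sec:causal}

\subsection{Problem formulation}

A \emph{filter with delay $d$} is a linear map from the samples to a natural spline $\tilde s$ on the same grid such that, for each $i\ge1$, the restriction of $\tilde s$ to $[t_0,t_i]$ depends only on the $a_j$ with $j\le i+d$. The map may depend on the whole grid.

\begin{prob}
Given a grid $t$ and an integer $d\ge k$, find the least number $J_k(t,d)$ for which some filter with delay $d$ satisfies
\[
 \|(\tilde s-s)^{(k)}\|\le J_k(t,d)\,\|s^{(k)}\|
 \quad\text{for all samples.}
\]
\end{prob}

\begin{remark}
On the grid $\Z$, suppose that the B-spline coefficients of $\tilde s$ are computed by a time-invariant filter $\psi$. In the notation of \cite{NY}, $\tilde s-s$ is then $s$ filtered by $z^d\psi\phi-1$. The best constant above is therefore $\|z^{-d}-\psi\phi\|_\infty$, the unweighted criterion of \cite{NY}. As in that paper, $\tilde s$ need not pass through the samples. Corollary \ref{cor:exact} gives an output that does.
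\end{remark}

\subsection{The optimal value}

We use Arveson's distance formula \cite{Arv,Par}. Let $(\mathcal N_i)$ and $(\mathcal M_i)$ be finite decreasing chains of closed subspaces of two Hilbert spaces. Then the distance from an operator $T_0$ to the set $\{T:T\mathcal N_i\subset\mathcal M_i\text{ for all }i\}$ is attained, and it equals
\[
 \max_i\|P_{\mathcal M_i^\perp}T_0P_{\mathcal N_i}\| .
\]

\begin{prop}\label{prop:value}
We have
\begin{equation}\label{eq:value}
 J_k(t,d)=\max_{1\le i<n-d}\rho_i,\qquad
 \rho_i=\|(P-P_{i,n-k})(P-P_{0,i+d-k})\|,
\end{equation}
where an empty maximum is zero. Let $\alpha_{pq}$ be the correlation between the first and last knots of the subgrid $(t_p,\dots,t_{q+k})$, computed for that subgrid. Then
\begin{equation}\label{eq:sum}
 \rho_i^2\le\sum_{p<i}\ \sum_{q>i+d-k}\alpha_{pq}^2 .
\end{equation}
\end{prop}

\begin{proof}
Put $\mathcal N_i=U\ominus U_{0,i+d-k}$ and $\mathcal M_i=U_{i,n-k}$. By \eqref{eq:peano}, $\mathcal N_i$ consists of the functions $s^{(k)}$ that arise from samples with $a_0=\dots=a_{i+d}=0$. For such samples, a filter with delay $d$ gives $\tilde s=0$ on $[t_0,t_i]$, so that $\tilde s^{(k)}\in\mathcal M_i$. Hence $J_k(t,d)\ge\rho_i$.

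Conversely, Arveson's formula gives $T:U\to U$ with $T\mathcal N_i\subset\mathcal M_i$ and $\|I-T\|=\max_i\rho_i$. Define $\tilde s$ by $\tilde s^{(k)}=Ts^{(k)}$, taking its initial values at $t_0$ from the polynomial through the first $k$ samples. This is a filter with delay $d$, and \eqref{eq:value} follows.

To prove \eqref{eq:sum}, put $j=i+d-k$ and $N=n-k$. Let $\Gamma_{p,q}$ be the Gram determinant of $B_p,\dots,B_q$, and let $(B_p^*)$ be the dual basis of $U$. Then $\rho_i$ is the largest cosine of the principal angles $\vartheta_l$ between the spans of $\{B_p^*:p<i\}$ and $\{B_q^*:q>j\}$. The product $\prod_l\sin^2\vartheta_l$ is the Gram determinant of the union of these two sets divided by the Gram determinants of the two sets. Jacobi's identity for the minors of $G^{-1}$ gives
\[
 1-\rho_i^2\ge\prod_l\sin^2\vartheta_l
 =\frac{\Gamma_{0,N}\Gamma_{i,j}}{\Gamma_{i,N}\Gamma_{0,j}} .
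\]
The same identity in $U_{p,q}$, for its first and last dual vectors, reads
\[
 1-\alpha_{pq}^2=\frac{\Gamma_{p,q}\Gamma_{p+1,q-1}}{\Gamma_{p+1,q}\Gamma_{p,q-1}} .
\]
The product of these quotients over $p<i$ and $q>j$ telescopes to the preceding quotient. Thus $1-\rho_i^2\ge\prod(1-\alpha_{pq}^2)\ge1-\sum\alpha_{pq}^2$.
\end{proof}

\subsection{The least delay}

Let $d_k^{\rm all}(\varepsilon)$ be the least $d\ge k$ such that $J_k(t,d)\le\varepsilon$ for every grid. Define $d_k^{\rm unif}(\varepsilon)$ in the same way, using only the grids $(0,1,\dots,n)$.

\begin{thm}\label{thm:main}
There are absolute constants $C_1,k_0,\varepsilon_0>0$ such that the following holds for $k\ge k_0$, with
\[
 \kappa_k=\frac{\pi^2}{4k}\Big(1-\frac{C_1}{\log k}\Big).
\]
\begin{enumerate}
\item[(a)] For every grid $t$ and every $d\ge k$, we have $J_k(t,d)\le Ck\,e^{-\kappa_kd}$.
\item[(b)] For $0<\varepsilon\le\varepsilon_0$, both $d_k^{\rm all}(\varepsilon)$ and $d_k^{\rm unif}(\varepsilon)$ are equal to
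\[
 \frac{4k}{\pi^2}\,\log\frac k\varepsilon\,
 \Big(1+O\Big(\frac1{\log k}\Big)\Big).
\]
\end{enumerate}
\end{thm}

\section{Decay of correlations}\label{sec:corr}

By Proposition \ref{prop:value}, part (a) reduces to a bound on correlations. This section proves the following bound.

\begin{prop}\label{prop:corr}
There is an absolute constant $C_0\ge1$ such that, on every grid,
\[
 r(i,j)\le C_0\exp\Big\{-\frac{\pi^2(j-i)}{4k}\Big\}
 \qquad\text{if }\ 0<j-i\le\frac{k\log k}{80}.
\]
\end{prop}

\subsection{Splines as rational functions}

We now allow complex coefficients, which does not change $r$. For $u$ as in \eqref{eq:jumps}, put
\[
 F(z)=\sum_{i=0}^n\frac{c_i}{z-t_i},\qquad
 \|F\|_*^2=\int_\C|F|^2|y|^m\,dA .
\]

\begin{lem}\label{lem:bergman}
The ratio $\|F\|_*/\|u\|$ depends only on $k$. The image $\mathcal H$ of $U$ under $u\mapsto F$ consists of all meromorphic functions on $\C$ of finite norm whose poles are simple and belong to the grid.
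\end{lem}

\begin{proof}
Let $\hat u(\omega)=\int u(x)e^{-\ii\omega x}dx$. For $y>0$,
\[
 F(z)=-\ii\int_0^\infty(\ii\omega)^k\hat u(\omega)e^{\ii\omega z}d\omega ,
\]
and the analogous formula for $y<0$ uses $\omega<0$. The first claim follows from Plancherel's theorem and
$\int_0^\infty y^me^{-2|\omega|y}dy=m!\,|2\omega|^{-2k}$.

Conversely, let $F$ be as in the statement, and put $\Pi(z)=\prod_i(z-t_i)$. The mean value inequality on discs of radius $|y|/2$ shows that $|F(z)||y|^{k+1/2}$ is bounded. We also use the fact that
\begin{equation}\label{eq:mean}
 \text{the mean of $\log|y|$ on a circle of radius $\rho$ that meets $\R$ is $\log(\rho/2)$.}
\end{equation}
Apply the sub-mean value inequality to $\log|\Pi F|$ on the circle of radius $2|z|$ about $z$. It shows that the entire function $\Pi F$ grows at most like $|z|^{n-k+1/2}$. So $\Pi F$ is a polynomial of degree at most $n-k$. This is equivalent to the moment conditions in \eqref{eq:jumps}.
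\end{proof}

\subsection{An obstacle problem}

Choose knots $\tau_1<\dots<\tau_\nu$ from the grid, with $2\nu>m$, and put
\[
 E(z)=\prod_{l=1}^\nu(z-\tau_l),\qquad Q(z)=\log|E(z)|^2-m\log|y| .
\]
Since $m>2$, setting $Q=+\infty$ on $\R$ makes $Q:\C\to(-\infty,\infty]$ continuous. Off $\R$ we have $\Delta Q=m/y^2$.

\begin{lem}\label{lem:obstacle}
There are a subharmonic function $\Psi\le Q$ in $C^{1,1}_{\rm loc}(\C)$ and a lower semicontinuous function $Y:\R\to(0,\infty]$ with the following properties.
\begin{enumerate}
\item[(i)] The closed set $D=\{\Psi=Q\}$ equals $\{|y|\ge Y(x)\}$, and $\Delta\Psi=my^{-2}\one_D$ almost everywhere.
\item[(ii)] $Y=\infty$ outside $[\tau_1,\tau_\nu]$, and $\int_\R dx/Y(x)=\pi(2\nu/m-1)$.
\item[(iii)] If $Y(x)<\infty$, then at least $m/4$ of the $\tau_l$ lie within distance $4Y(x)$ of $x$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof, the $O$ and $o$ terms refer to $z\to\infty$ with $k$ and the knots fixed.

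\emph{Step 1: the minorant.}
The function $(2\nu-m)\log(1+|z|)$, minus a large constant, is a subharmonic minorant of $Q$. By \eqref{eq:mean}, applied on the circle of radius $1+|z|$ about $z$, all subharmonic minorants are bounded by this function plus one constant. Hence $Q$ has a largest subharmonic minorant $\Psi$. It is even in $y$, and
\[
 \Psi(z)=(2\nu-m)\log|z|+O(1),\qquad \int_\C\Delta\Psi=2\pi(2\nu-m).
\]
The set $D$ is closed and misses $\R$. By Poisson modification, $\Psi$ is harmonic off $D$.

A solution of the obstacle problem with a smooth obstacle is locally $C^{1,1}$ \cite{Caf}. This applies off $\R$, so $\Psi\in C^{1,1}_{\rm loc}(\C)$. Since $Q-\Psi$ attains its minimum on $D$, we have $\nabla\Psi=\nabla Q$ on $D$. It follows that $\Delta\Psi=my^{-2}\one_D$ almost everywhere.

Define $h=(\log|E|^2-\Psi)/m$. Off $\R$ we have $h\ge\log|y|$, with equality exactly on $D$. Also $h=\log|z|+O(1)$.

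\emph{Step 2: $D$ lies in a strip.}
In the half-plane $x>\tau_\nu$, the function $h-\log|z-\tau_\nu|$ is superharmonic and bounded near infinity. It is nonnegative on the boundary line and tends to $+\infty$ at $\tau_\nu$. By the minimum principle, $h\ge\log|z-\tau_\nu|>\log|y|$ in this half-plane. The same argument applies for $x<\tau_1$. Thus $D\subset\{\tau_1\le x\le\tau_\nu\}$.

\emph{Step 3: $D$ is bounded by a graph.}
By Step 2, $\Delta\Psi$ is bounded and has a finite logarithmic moment. So $\Psi$ differs from the logarithmic potential of $\Delta\Psi/(2\pi)$ by a harmonic function of at most logarithmic growth, which is constant. Therefore
\[
 z\Psi_z(z)=\frac1{4\pi}\int\frac{z}{z-\zeta}\,\Delta\Psi(\zeta)\,dA(\zeta)
 \longrightarrow\nu-\frac m2 .
\]
Here the part $|\zeta-z|<|z|/2$ contributes $O(|z|^{-1}\log|z|)$ by Step 2, and dominated convergence applies to the rest.

Consider the function $V=2\ii h_z=h_y+\ii h_x$. It is continuous for $y>0$, and it equals $1/y$ on the upper half of $D$. It is holomorphic in $\Omega=\{y>0\}\setminus D$, and the limit above gives $zV\to\ii$.

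We have
\[
 m\Re V=\sum_l\frac{2y}{|z-\tau_l|^2}-\Psi_y ,
\]
and $\Psi_y=0$ on $\R$. So the harmonic function $\Re V$ has nonnegative lower limits on $\R$ and at infinity, and positive limits at points of $D$. Every component of $\Omega$ has a boundary point in $D$. Hence $\Re V>0$ in $\Omega$.

The function $y-\Re(1/V)$ is therefore harmonic in $\Omega$ and at most $y$. It tends to zero at points of $D$. It is $o(|z|)$, because $1/V=-\ii z+o(|z|)$. Its positive part, extended by zero, is subharmonic in the upper half-plane, and so it vanishes by the Phragm\'en--Lindel\"of principle. Thus $|1/V|\ge y$, and
\[
 \partial_y(h-\log y)=\Re V-1/y\le0\qquad(y>0).
\]
So once the nonnegative function $h-\log y$ vanishes on a vertical line, it vanishes at all greater heights. This proves (i). Part (ii) follows from Step 2 and
$2m\int dx/Y=\int\Delta\Psi=2\pi(2\nu-m)$.

\emph{Step 4: counting nearby knots.}
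Let $y=Y(x)<\infty$, so that $z\in D$. The value $Q(z)=\Psi(z)$ is at most the mean of $Q$ on the circle of radius $4y$ about $z$. By \eqref{eq:mean} and Jensen's formula, this says
\[
 m\log2\le2\sum_l\log^+\frac{4y}{|z-\tau_l|}.
\]
Each term of the sum is at most $\log4$, and (iii) follows.
\end{proof}

\subsection{Approximate multipliers}

Call a function $f\in L^\infty(\C)$ \emph{$M$-admissible} if $|f|\le1$ and its distributional derivative $\dbar f$ is a function satisfying
\[
 |\dbar f|\le M|y|^{-1}\one_D .
\]
Such an $f$ is holomorphic near $\R$. The next lemma rests on the fact that multiplication by $f$ almost preserves $\mathcal H$.

\begin{lem}\label{lem:mult}
Let $f$ be $M$-admissible, and let $t_p,t_q$ be distinct knots that are not among the $\tau_l$. Then
\[
 |f(t_p)-f(t_q)|\le\Big(1+\frac{2M}{\sqrt m}+|f(t_q)|\Big)\sqrt{1-r(p,q)^2}.
\]
\end{lem}

\begin{proof}
We use H\"ormander's estimate \cite{Hor,AHM} in the following form. If $\Psi$ is subharmonic and locally $C^{1,1}$, and $\gamma$ vanishes where $\Delta\Psi=0$, then $\dbar v=\gamma$ has a solution with
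\[
 \int|v|^2e^{-\Psi}dA\le4\int\frac{|\gamma|^2}{\Delta\Psi}e^{-\Psi}dA ,
\]
provided the right side is finite. It follows by the Hahn--Banach theorem from the inequality
$4\int|\varphi_z-\Psi_z\varphi|^2e^{-\Psi}\ge\int\Delta\Psi\,|\varphi|^2e^{-\Psi}$
for test functions $\varphi$.

Choose $F\in\mathcal H$ with $\|F\|_*=1$ whose residue $b$ at $t_p$ has the largest possible modulus. Apply the estimate with $\gamma=EF\,\dbar f$. Since $\Psi\le Q$, with equality on $D$,
\[
 \|v/E\|_*^2=\int|v|^2e^{-Q}dA
 \le\frac4m\int_D y^2|\dbar f|^2|F|^2|y|^m\,dA\le\frac{4M^2}m .
\]
Put $F_1=(f-f(t_q))F-v/E$. Then $\dbar(\Pi F_1)=0$, so $F_1\in\mathcal H$ by Lemma \ref{lem:bergman}, and
\[
 \|F_1\|_*\le1+|f(t_q)|+2M/\sqrt m .
\]
The function $v/E$ is holomorphic at $t_p$ and $t_q$. So $F_1$ has residue $0$ at $t_q$ and residue $(f(t_p)-f(t_q))b$ at $t_p$. On the kernel of $c_q$, the functional $c_p$ has norm $|b|\sqrt{1-r(p,q)^2}$. The claim follows.
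\end{proof}

\subsection{Slit domains}

We build admissible functions from the slits
\[
 \Sigma_x=\{x+\ii y:|y|\ge Y(x)\}\subset D .
\]
For $H\ge Y(x)$, define
\[
 \chi_{x,H}(\zeta)=\frac{H}{H+\sqrt{(\zeta-x)^2+Y(x)^2}},
\]
where the square root has positive real part. This function is holomorphic off $\Sigma_x$. It satisfies $|\chi_{x,H}|\le1$ and $|\Im\zeta|\,|\chi_{x,H}(\zeta)|\le2H$. The second bound is clear if $|\Im\zeta|\le2Y(x)$, and otherwise the square root has modulus at least $|\Im\zeta|/2$.

Suppose that $f_0$ is bounded and holomorphic off finitely many slits $\Sigma_x$, and that $|yf_0|\le2H$. Green's formula, applied outside shrinking neighborhoods of the slits, gives
\begin{equation}\label{eq:green}
 \Big|\int f_0\,\dbar\varphi\,dA\Big|
 \le\sum_x\int_{\Sigma_x}\frac{2H}{|y|}\,|\varphi|\,dy
\end{equation}
for every test function $\varphi$. Averaging over the positions of the slits will turn the right side into an area integral over $D$.

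The constant $\pi^2/4$ comes from Lemma \ref{lem:obstacle}(ii) and the following form of Ahlfors' distortion inequality.

\begin{lem}\label{lem:comb}
Let $0<\ell<1$. Let $X\subset[0,1-\ell]$ be a nonempty set of points at mutual distance at least $\ell$, with $Y<\infty$ on $X$. Let $g$ map $\C\setminus\bigcup_{x\in X}\Sigma_x$ conformally onto the unit disc, with $g(1)=0$ and $g'(1)<0$. Then $g(0)$ is real, and
\[
 g(0)\ge1-Ce^{-\pi\Lambda},\qquad
 \Lambda=\sum_{x\in X}\frac{\ell}{2Y(x)+\pi\ell/2}.
\]
\end{lem}

\begin{proof}
The slit domain is simply connected and symmetric about $\R$. So $g$ exists, and it maps $\R$ decreasingly onto $(-1,1)$.

For $x\in X$, let $I_x$ be the vertical segment between $x\pm\ii Y(x)$. Let $\varphi_x$ be $0$ to the left of the vertical line through $x$, and $\min\{1,\operatorname{dist}(\cdot,I_x)/\ell\}$ elsewhere. This function is locally Lipschitz in the slit domain, with Dirichlet integral $e_x=(2Y(x)+\pi\ell/2)/\ell$. The gradients of the $\varphi_x$ are carried by disjoint sets. Hence
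\[
 \varphi=\sum_{x\in X}\frac{\varphi_x}{\Lambda e_x}
\]
has Dirichlet integral $1/\Lambda$. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Transfer $\varphi$ to the strip $|\Im w|<1/2$ by $w=(2/\pi)\operatorname{artanh}g$, and put $\xi=w(0)>0$. The Dirichlet integral is unchanged. For $0<\eta<1/2$, the points at distance $\eta$ from $[0,\xi]$ form two arcs of length $\xi+\pi\eta$, and along each arc $\varphi$ changes by $1$. The Cauchy--Schwarz inequality on these arcs gives
\[
 \frac1\Lambda\ge2\int_0^{1/2}\frac{d\eta}{\xi+\pi\eta}\ge\frac1{\xi+\pi/2}.
\]
Thus $\xi\ge\Lambda-\pi/2$, and $g(0)=\tanh(\pi\xi/2)\ge1-2e^{-\pi\xi}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:corr}}

Normalize $t_i=0$ and $t_j=1$, and put
\[
 L=(j-i)/k,\qquad\delta=e^{-\pi^2L/2}.
\]
We have to show that $r(i,j)^2\le C\delta$. We may assume $L\ge6$. The hypothesis $L\le(\log k)/80$ gives $\delta^{-8}\le\sqrt k\le\sqrt m$.

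Mark $t_i$, every $\lceil m/4\rceil$th knot after it up to $t_j$, and $t_j$ itself. There are at most $3L+2$ marked knots. Let $\tau_1,\dots,\tau_\nu$ be the unmarked knots in $[0,1]$. Then $\nu\ge Lk-3L-1\ge(L-1)k$, and Lemma \ref{lem:obstacle} gives
\begin{equation}\label{eq:area}
 \int_0^1\frac{dx}{Y(x)}\ge\pi(L-2).
\end{equation}
A run of consecutive unmarked knots has fewer than $m/4$ members. By Lemma \ref{lem:obstacle}(iii), every $x$ with $Y(x)<\infty$ therefore lies within $4Y(x)$ of a marked knot.

It suffices to find distinct marked knots $t_p,t_q$ and a $2\delta^{-7}$-admissible function $f$ with
\begin{equation}\label{eq:goal}
 f(t_p)\ge1-C\delta,\qquad|f(t_q)|\le4\delta .
\end{equation}
Indeed, Lemma \ref{lem:mult} then gives $r(p,q)^2\le C\delta$, and Lemma \ref{lem:tp} gives $r(i,j)\le r(p,q)$. We distinguish two cases. The first one covers tightly clustered knots.

\emph{Case 1: $\int_{\{Y\le\delta^2\}}dx/Y\ge1$.}
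By the pigeonhole principle, there is a marked knot $t_p$ such that the set
\[
 S=\{x:\ Y(x)\le\delta^2,\ |x-t_p|\le4Y(x)\}
\]
has $Z:=\int_Sdx/Y\ge1/(3L+2)$. Define
\[
 f=\frac1Z\int_S\chi_{x,\,Y(x)/\delta}\,\frac{dx}{Y(x)} .
\]
By \eqref{eq:green}, $f$ is $M$-admissible with $M=2/(\delta Z)\le2\delta^{-7}$.

Let $t_q$ be an endpoint of $[0,1]$ with $|t_q-t_p|\ge1/2$. For $x\in S$ we have $|t_q-x|\ge1/4$, and hence
\[
 \chi_{x,Y(x)/\delta}(t_p)\ge\frac1{1+\sqrt{17}\,\delta},\qquad
 0<\chi_{x,Y(x)/\delta}(t_q)\le4\delta .
\]
So \eqref{eq:goal} holds.

\emph{Case 2: $\int_{\{Y\le\delta^2\}}dx/Y<1$.}
The set $\{Y>1\}$ contributes at most $1$ to \eqref{eq:area}. Therefore
\[
 \int_{\{\delta^2<Y\le1\}}\frac{dx}Y\ge\pi L-9 .
\]
Put $\ell=\delta^3$. For $\theta\in[0,\ell)$, let
\[
 X_\theta=\{x\in(\theta+\ell\Z)\cap[0,1-\ell]:\ Y(x)\le1\},
\]
and let $\Lambda(\theta)$ be the corresponding sum in Lemma \ref{lem:comb}. Its mean over $\theta$ is
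\[
 \int_{[0,1-\ell]\cap\{Y\le1\}}\frac{dx}{2Y+\pi\ell/2}
 \ge\frac{\pi L-9}{2(1+\delta)}-1\ge\frac{\pi L}2-6 .
\]
Also $0\le\Lambda(\theta)\le1/\ell$. Hence the set
\[
 \Theta=\{\theta\in[0,\ell):\ \Lambda(\theta)\ge\pi L/2-7\}
\]
has Lebesgue measure $|\Theta|\ge\ell^2$.

For $\theta\in\Theta$ the set $X_\theta$ is nonempty. Let $x_\theta$ be its first point, and let $g_\theta$ be its conformal map from Lemma \ref{lem:comb}. Define
\[
 f=\frac1{|\Theta|}\int_\Theta g_\theta\,\chi_{x_\theta,1/\delta}\,d\theta .
\]
The integrand is measurable, because $Y$ is Borel and the conformal map depends continuously on the slits by Carath\'eodory's kernel theorem. Each real $x$ belongs to at most one $X_\theta$. So by \eqref{eq:green}, $f$ is $M$-admissible with $M=2/(\delta|\Theta|)\le2\delta^{-7}$.

We have $f(1)=0$. Lemma \ref{lem:comb} gives $g_\theta(0)\ge1-C\delta$, and $\chi_{x_\theta,1/\delta}(0)\ge1-2\delta$. So \eqref{eq:goal} holds with $t_p=0$ and $t_q=1$. \qed

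\section{Performance analysis}\label{sec:perf}

\subsection{Arbitrary grids}

Divide any range of indices into blocks of length $\lfloor k(\log k)/80\rfloor$, with at most one shorter block. Lemma \ref{lem:tp} and Proposition \ref{prop:corr} bound the correlation with a loss of one factor $C_0$ per block. For suitable $C_1$ and $k_0$, this gives
\[
 r(i,j)\le C_0e^{-\kappa_k|i-j|},\qquad\kappa_k\ge1/k\qquad(k\ge k_0),
\]
on every grid. In particular, $\alpha_{pq}\le C_0e^{-\kappa_k(q+k-p)}$. Summing two geometric series in \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:rho}
 \rho_i\le\frac{C_0e^{-\kappa_kd}}{e^{2\kappa_k}-1}\le C_0k\,e^{-\kappa_kd}.
\end{equation}
This proves Theorem \ref{thm:main}(a). Since $d_k^{\rm unif}\le d_k^{\rm all}$, it also proves the upper bounds in part (b).

\subsection{Uniform grids}

It remains to prove the lower bound for $d_k^{\rm unif}$. On the grid $\Z$, the Gram symbol $\Phi(z)=\sum_j\langle B_0,B_j\rangle z^j$ is given by
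\begin{equation}\label{eq:symbol}
 \Phi(e^{\ii\theta})=\sum_{j\in\Z}\Big(\frac{2\sin(\theta/2)}{\theta+2\pi j}\Big)^{2k}.
\end{equation}
Its $2k-2$ zeros are the Euler--Frobenius roots. They are simple and negative, and they occur in reciprocal pairs \cite{Sch}. Let $-\lambda_k$ be the zero in $(-1,0)$ nearest to $-1$, and write $\lambda=\lambda_k$.

Factor $\Phi(z)=W(z)W(1/z)$, where $W$ is a real polynomial of degree $k-1$ without zeros in the closed unit disc. Then
\[
 \beta(z)=\frac{z^{k-1}W(1/z)}{W(z)}=\frac{z^{k-1}\Phi(z)}{W(z)^2}
\]
is a Blaschke product with negative zeros.

We need two estimates. First, take $\theta=\pi+\ii\sigma$ in \eqref{eq:symbol}, with $\sigma$ complex and $|\sigma|\le10/k$. The terms $j=0,-1$ dominate, and
\begin{equation}\label{eq:cos}
 \Phi(-e^{-\sigma})/\Phi(-1)=\cos(2k\sigma/\pi)+O(1/k).
\end{equation}
By Rouch\'e's theorem, for large $k$,
\begin{equation}\label{eq:lambda}
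 \log\frac1{\lambda_k}=\frac{\pi^2}{4k}\big(1+O(1/k)\big),
\end{equation}
and $-\lambda$ is the only zero of $\beta$ in $\lambda^2\le|z|\le1$.

Second, for real $|\theta|\le\pi$, the sum \eqref{eq:symbol} is within an absolute factor of its term $j=0$. This gives
\[
 \log\frac{\Phi(-e^{\ii x})}{\Phi(-1)}=\frac{2k|x|}\pi+O(1+kx^2)\qquad(|x|\le\pi).
\]
For $1/k\le\sigma\le10/k$, the Poisson kernel at radius $e^{-\sigma}$ is $2\sigma/(\sigma^2+x^2)+O(\sigma)$. The Poisson formula for $\log|W|^2$ therefore yields
\begin{equation}\label{eq:outer}
 \log\frac{W(-e^{-\sigma})^2}{\Phi(-1)}=\frac{4k\sigma}{\pi^2}\log k+O(1).
\end{equation}
By \eqref{eq:cos} and Cauchy's estimate, $|\Phi'(-\lambda)|\le Ck\Phi(-1)$ and $|\Phi(-\lambda^2)|\ge c\,\Phi(-1)$. Combining these bounds with \eqref{eq:lambda} and \eqref{eq:outer}, we get
\begin{equation}\label{eq:beta}
 |\beta'(-\lambda)|\le C,\qquad
 \min_{|z|=\lambda^2}|\beta(z)|=|\beta(-\lambda^2)|\ge ck^{-2}.
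\end{equation}
The minimum is at $-\lambda^2$ because this holds for each Blaschke factor.

Let $J(d)$ be the supremum of $J_k(t,d)$ over finite uniform grids. Use \eqref{eq:value} on the grids $(-n,\dots,n)$, with $t_i=0$. The projectors converge strongly as $n\to\infty$. Hence $J(d)\ge|\langle v_1,v_2\rangle|$ whenever $v_1,v_2$ are unit vectors in the closed span of $(B_j)_{j\in\Z}$ such that
\[
 v_1\perp B_j\quad(j\le d-k),\qquad v_2\perp B_j\quad(j\ge0).
\]
The map $B_j\mapsto z^j$ identifies this span with $L^2(\Phi\,d\theta/2\pi)$ on the unit circle. With $g(z)=\sqrt{1-\lambda^2}/(1+\lambda z)$, we may take
\[
 v_1=\frac{z^{d-k+1}g(z)}{W(1/z)},\qquad v_2=\frac{g(1/z)}{zW(z)} .
\]
Then
\[
 \langle v_1,v_2\rangle=\frac1{2\pi\ii}\oint_{|z|=1}\frac{z^dg(z)^2}{\beta(z)}\,dz .
\]
Move the contour to $|z|=\lambda^2$. The residue at $-\lambda$ has modulus $\lambda^d/((1-\lambda^2)|\beta'(-\lambda)|)$, and the mean of $|g|^2$ on the new circle is at most one. By \eqref{eq:beta}, there are absolute constants $c_2,C_2>0$ with
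\[
 J(d)\ge c_2k\lambda^d-C_2(k\lambda^d)^2 .
\]

Take $\varepsilon_0=\min\{c_2/4,\ c_2^2/(16C_2)\}$. For $\varepsilon\le\varepsilon_0$, let $d_*$ be the largest integer with $k\lambda^{d_*}\ge4\varepsilon/c_2$. For large $k$ we have $d_*\ge k$ and $k\lambda^{d_*}\le8\varepsilon/c_2$. So $J(d_*)\ge2\varepsilon$. Since $J$ is nonincreasing,
\[
 d_k^{\rm unif}(\varepsilon)\ge d_*+1>\frac{\log(c_2k/(4\varepsilon))}{\log(1/\lambda_k)} .
\]
Together with \eqref{eq:lambda}, this completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Consequences}

Let $L_j$ be the fundamental natural spline, which equals $1$ at $t_j$ and $0$ at the other knots. The first corollary identifies the best exponent in the decay theorem of \cite{dB76} asymptotically.

\begin{coro}\label{cor:decay}
For $k\ge k_0$, every grid, and $i<j$,
\[
 \|\one_{(-\infty,t_i]}L_j^{(k)}\|\le Ck\,e^{-\kappa_k(j-i)}\|L_j^{(k)}\|,\qquad
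 \|\one_{(-\infty,t_i]}P\one_{[t_j,\infty)}\|\le Ck\,e^{-\kappa_k(j-i)} .
\]
The first bound fails for every exponent greater than $\log(1/\lambda_k)\sim\pi^2/(4k)$, even if $Ck$ is replaced by an arbitrary function of $k$.
\end{coro}

\begin{proof}
The bounds are trivial if $i=0$ or $j-i\le k$. Otherwise put $d=j-i-1$. Both $L_j^{(k)}$ and every function supported in $[t_j,\infty)$ are orthogonal to $U_{0,i+d-k}$. Also $\one_{(-\infty,t_i]}P_{i,n-k}=0$. Both bounds now follow from \eqref{eq:rho}.

On the grids $(-n,\dots,n)$, the $k$th derivative of the fundamental spline at the origin converges in $L^2$ to its cardinal counterpart. The B-spline coefficients of the limit have generating function $(z^{-1}-1)^k/\Phi(z)$, which has poles at $-\lambda_k^{\pm1}$. Each coefficient is bounded by a constant depending on $k$ times the $L^2$ norm on the support of its B-spline. So no larger exponent is possible.
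\end{proof}

The energy norm alone does not control the values of $\tilde s-s$. If the output may be any $H^k$ function, the same delay also suffices for exact interpolation.

\begin{coro}\label{cor:exact}
Let $k\ge k_0$ and $d\ge k$, and suppose that $\rho=C_0ke^{-\kappa_kd}<1$. For every grid there is a linear map from the samples to $\tilde s\in H^k[t_0,t_n]$ such that $\tilde s(t_j)=a_j$ for all $j$ and
\[
 \|(\tilde s-s)^{(k)}\|\le\frac\rho{\sqrt{1-\rho^2}}\,\|s^{(k)}\| .
\]
For each $i\ge k-1$, the restriction of $\tilde s$ to $[t_0,t_i]$ depends only on the $a_j$ with $j\le i+d$.
\end{coro}

\begin{proof}
Let $k-1\le i<n-d$, and let $u\in\mathcal N_i$, with $\mathcal N_i$ as in the proof of Proposition \ref{prop:value}. Consider the knots $t_i,\dots,t_n$ with $t_i$ repeated $k$ times. Their B-splines are $B_i,\dots,B_{n-k}$ and $k-1$ new ones. The span of the new ones contains the restrictions to $[t_i,t_n]$ of the $B_j$ with $j<i$. The bound \eqref{eq:rho} holds for this knot sequence too, by continuity of the Gram matrix as knots coalesce.

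In the span of all these B-splines, choose $v$ orthogonal to the new ones and with $\langle v,B_j\rangle=\langle u,B_j\rangle$ for $j\ge i$. Then $v-u\perp U$, and $v$ is also orthogonal to $B_i,\dots,B_{i+d-k}$. By \eqref{eq:rho}, $\|v-P_{i,n-k}v\|\le\rho\|v\|$. Since $P_{i,n-k}v=P_{i,n-k}u$, we get $(1-\rho^2)\|v\|^2\le\|u\|^2$. Hence
\begin{equation}\label{eq:corner}
 \|v-u\|^2=\|v\|^2-\|u\|^2\le\frac{\rho^2}{1-\rho^2}\|u\|^2 .
\end{equation}

Apply this construction to a basis of $U$ adapted to the chain $(\mathcal N_i)$, and leave the basis vectors outside the chain unchanged. This gives $T_0:U\to L^2[t_0,t_n]$ with $PT_0=I$ and $T_0\mathcal N_i\subset L^2[t_i,t_n]$.

Now use Arveson's formula for $T_0-I:U\to U^\perp$, with $\mathcal M_i=U^\perp\cap L^2[t_i,t_n]$. For $u$ and $v$ as above, $T_0u-v\in\mathcal M_i$. So \eqref{eq:corner} bounds each term in the formula by $\rho/\sqrt{1-\rho^2}$. We obtain an operator $T$ with the same two properties as $T_0$ and with $\|T-I\|\le\rho/\sqrt{1-\rho^2}$.

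By \eqref{eq:peano}, exactly one function $\tilde s$ with $\tilde s^{(k)}=Ts^{(k)}$ passes through all the samples. If $a_0=\dots=a_{i+d}=0$, then on $[t_0,t_i]$ this function is a polynomial of degree less than $k$ with at least $k$ zeros. So it vanishes there, and causality follows by linearity.
\end{proof}

\section{Example: cubic splines}\label{sec:example}

For $k=2$ the worst grid can be found directly, by the polynomial argument of \cite{DMS}. Let $T_d$ be the Chebyshev polynomial of degree $d$, and recall that $\lambda_2=2-\sqrt3$.

\begin{prop}
For every $d\ge2$,
\[
 \sup_tJ_2(t,d)=\frac1{T_d(2)}=\frac{2\lambda_2^d}{1+\lambda_2^{2d}} .
\]
\end{prop}

\begin{proof}
On each knot interval, the two hat functions of height one have Gram matrix proportional to
$\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.
After the hats are scaled to norm one, their tridiagonal Gram matrix $G$ therefore has spectrum in $[1/2,3/2]$.

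Describe $u\in U$ by the vector $w$ of its inner products with the scaled hats. Then $\langle u,u'\rangle=w^\top G^{-1}w'$. For $u$ and $u'$ in the ranges of the two factors in \eqref{eq:value}, the supports of $w$ and $w'$ are at distance at least $d$. So $w^\top p(G)w'=0$ for every polynomial $p$ of degree less than $d$. It follows that
\[
 \rho_i\le\max_{1/2\le x\le3/2}|1-xp(x)| .
\]
The choice $1-xp(x)=T_d(2-2x)/T_d(2)$ gives the upper bound.

For the lower bound, take the grid $(-\eta,0,1,\dots,d,d+\eta)$ and let $\eta\downarrow0$. Six times the Gram matrix of the hats of height one tends to the tridiagonal matrix with diagonal $(2,4,\dots,4,2)$ and off-diagonal entries $1$. The first column of its inverse is proportional to $((-1)^jT_{d-j}(2))_{j=0}^d$. The first and last diagonal entries of the inverse are equal by symmetry. Hence $\rho_1\to1/T_d(2)$.
\end{proof}

For the delay $d=3$ of the design example in \cite{NY}, the worst-grid error is $1/26\approx0.0385$. The error on the uniform grid is $\lambda_2^3\approx0.0192$. For every delay the ratio is less than two.

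\section{Conclusion}\label{sec:concl}

We have determined, to leading order in the degree, the delay needed for a small worst-case energy error on arbitrary known grids. It agrees with the delay needed on uniform grids, including the constant $4/\pi^2$. The same estimate gives the asymptotically sharp exponent in de Boor's decay theorem.

Two questions remain. The first is whether $\limsup_{d\to\infty}(\sup_tJ_k(t,d))^{1/d}$ equals $\lambda_k$ for each fixed $k$. We have proved this for $k=2$, while for large $k$ we have proved only that the two logarithms are asymptotically equal. The second is whether the constant $4/\pi^2$ persists when the future sampling instants are unknown.

\end{document}
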